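\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks[1]
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A characterization of well-posed generalized gradient flows with isotropic dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Friction laws in mechanics are often nonlinear, and the driving energies are often nonsmooth. The resulting doubly nonlinear equations have a rich existence theory, but the abstract uniqueness theory requires a linear operator or a smooth energy. In this work, we study the problem
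\begin{align*}
\partial\Psi(u'(t))+\partial E(u(t))\ni f(t),\qquad u(0)=u_0\in\dom(\partial E),
\end{align*}
on a \textsc{Hilbert} space. Here, $\Psi(v)=\psi(|v|)$ is strictly convex and superlinear, $E$ is an arbitrary proper, lower semicontinuous, and convex functional, and $f$ has bounded variation. We show that the problem is well posed for all such data, with local \textsc{Lipschitz} bounds independent of $E$, if and only if $V=(\psi^*)'$ is locally \textsc{Lipschitz} continuous and $V'(a)=\kappa_0+O(\sqrt a)$ as $a\to0$ for some $\kappa_0>0$. In that case no compactness is needed, and the implicit \textsc{Euler} scheme converges with order at least $1/2$. Under additional regularity, growth, and monotonicity assumptions on $V$, we characterize uniqueness itself by an integral test. In particular, for $\mu,\nu\ge0$ and $p>1$, the solutions of
\begin{align*}
\mu\Sign(u')+\nu u'+|u'|^{p-2}u'+\partial E(u)\ni f
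\end{align*}
are unique for all data if and only if $\mu=0$ and either $p=2$, or $\nu>0$ and $p\ge5/2$.
\end{abstract}
\textbf{Keywords} Doubly nonlinear equation $\cdot$ Generalized gradient flow $\cdot$ Uniqueness $\cdot$ \textsc{Moreau--Yosida} regularization $\cdot$ Implicit \textsc{Euler} scheme $\cdot$ Convex analysis

\section{Introduction}
\subsection{Preliminaries and notation}
Throughout, $(H,|\cdot|)$ is a real \textsc{Hilbert} space with inner product $\langle\cdot,\cdot\rangle$, and the energy $E:H\to(-\infty,+\infty]$ is proper, lower semicontinuous, and convex. For $g\in H$ and $x\in\dom(\partial E)$, we write $\xi^\circ(g,x)$ for the element of least norm in $g-\partial E(x)$. It is nonexpansive in $g$. With the convention $|\xi^\circ(g,x)|=+\infty$ for $x\notin\dom(\partial E)$, its norm is lower semicontinuous on $H\times H$, because the graph of $\partial E$ is sequentially strongly-weakly closed. Functions $f:[0,T]\to H$ of bounded variation are taken right-continuous. We denote by $\Var(f;I)$ the mass of the variation measure on an interval $I$, and we set $\Var f:=\Var(f;(0,T])$.

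We consider the generalized gradient flow
\begin{align}\label{eq:P}
\partial\Psi(u'(t))+\partial E(u(t))\ni f(t)\quad\text{for a.e. }t\in(0,T),\qquad u(0)=u_0,
\end{align}
with an \textit{isotropic} dissipation potential $\Psi(v)=\psi(|v|)$. The function $\psi:[0,\infty)\to[0,+\infty]$ is lower semicontinuous, convex, superlinear, and finite near $0$, with $\psi(0)=0$. If $\psi$ is affine on some interval, then uniqueness fails already for $E=0$ and a suitable constant $f$. We therefore always assume that $\psi$ is strictly convex on its domain. Then $\psi^*(a)=\sup_{r\ge0}\{ar-\psi(r)\}$ is continuously differentiable, and the \textit{velocity law} $V:=(\psi^*)'$ is a continuous, nondecreasing function on $[0,\infty)$ with $V(0)=0$ and $V\not\equiv0$. Every such function is a velocity law. We set
\begin{align*}
\bV(\xi):=V(|\xi|)\frac{\xi}{|\xi|},\qquad \bV(0):=0,
\end{align*}
so that $\xi\in\partial\Psi(v)$ if and only if $v=\bV(\xi)$. The map $\bV$ is continuous and monotone. We also write $\Sign:=\partial|\cdot|$.

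By \textit{data} we mean $H$, $E$, and $T$ together with a function $f$ of bounded variation and a point $u_0\in\dom(\partial E)$. The \textit{size} of the data is the number
\begin{align*}
|\xi^\circ(f(0),u_0)|+\Var f.
\end{align*}
A \textit{solution} of \eqref{eq:P} is an absolutely continuous curve $u:[0,T]\to H$ with $u(0)=u_0$ for which there is a strongly measurable \textit{force} $\xi$ such that
\begin{align*}
u'(t)=\bV(\xi(t)),\qquad \xi(t)\in f(t)-\partial E(u(t))\qquad\text{for a.e. }t\in(0,T).
\end{align*}

For $V(a)=a$, the following facts can be found in \textsc{Br\'ezis} \cite[Chapter III]{Bre73}. For all data, the problem
\begin{align}\label{eq:lin}
x'(s)+\partial E(x(s))\ni f(s),\qquad x(0)=u_0,
\end{align}
has exactly one solution. It is \textsc{Lipschitz} continuous, its right derivative equals $\xi^\circ(f(s),x(s))$ at every $s<T$, and
\begin{align}\label{eq:linbound}
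|\xi^\circ(f(s),x(s))|\le|\xi^\circ(f(0),u_0)|+\Var(f;(0,s])\qquad\text{for all }s\in[0,T].
\end{align}
If $f$ is constant, the right derivative is right-continuous. The \textsc{Moreau--Yosida} regularization $E_\varepsilon(u)=\inf_v\{\frac1{2\varepsilon}|u-v|^2+E(v)\}$ is convex with a \textsc{Lipschitz} continuous gradient, and it increases to $E$ as $\varepsilon\searrow0$. The solutions of \eqref{eq:lin} with $E_\varepsilon$ in place of $E$ converge uniformly to $x$. Finally, if $u\in W^{1,2}(0,T;H)$, $\eta\in L^2(0,T;H)$, and $\eta\in\partial E(u)$ almost everywhere, then the chain rule $E(u(T))-E(u(0))=\int_0^T\langle\eta,u'\rangle\dd t$ holds.

\subsection{Literature review}
\textsc{Bacho} \cite{Bac22} studied the \textsc{Moreau--Yosida} regularization whose kernel is the $p$-th power of the norm. That paper closes with the remark that this regularization is one implicit \textsc{Euler} step for $|u'|^{p-2}u'+\partial E(u)\ni0$, and it recalls the uniqueness theorem and the exponential formula for $p=2$. Our starting point is to ask for which kernels this quadratic theory, including its stability under forcing, remains valid.

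Existence for doubly nonlinear equations was established under compactness assumptions by \textsc{Colli \& Visintin} \cite{CV90} and \textsc{Colli} \cite{Col92}, and in great generality by \textsc{Mielke, Rossi \& Savar\'e} \cite{MRS13}. It has been known since \cite{CV90,Col92} that uniqueness can fail, and that it holds, under a strict monotonicity assumption, if one of the two operators is linear and self-adjoint. Later uniqueness theorems restrict the energy. \textsc{Schimperna, Segatti \& Stefanelli} \cite{SSS07} assume a linear principal part. For rate-independent systems, \textsc{Mielke \& Theil} \cite{MT04} assume a smooth and uniformly convex energy. \textsc{Orrieri, Scarpa \& Stefanelli} \cite{OSS26} recently studied uniqueness in law in the presence of noise. For anisotropic potentials, \textsc{Ohta \& Sturm} \cite{OS12} showed that contraction estimates can fail already for the square of a non-\textsc{Euclidean} norm.

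The closest earlier result is due to \textsc{Shimoyama} \cite{Shi24}. In the metric setting of \textsc{Ambrosio, Gigli \& Savar\'e} \cite{AGS08}, it shows that the $p$-gradient flows of a convex functional are reparametrizations of one another. This gives uniqueness for \eqref{eq:P} with $\psi(r)=r^p/p$ and $f=0$, for every $p>1$. We use this change of time repeatedly. It does not give uniqueness when $f$ depends on time, because the reparametrized forcing then depends on the solution. In fact, we show that a smooth forcing can destroy uniqueness for every $p\neq2$.

The present work determines all isotropic potentials for which \eqref{eq:P} is well posed with \textsc{Lipschitz} bounds that depend only on the size of the data (Theorem \ref{thm:main}). To our knowledge, this is the first well-posedness theorem for \eqref{eq:P} on a general \textsc{Hilbert} space that allows a nonquadratic $\Psi$, an arbitrary convex $E$, and a time-dependent $f$ simultaneously. For velocity laws satisfying further regularity, growth, and monotonicity conditions, we find the exact criterion for uniqueness (Theorem \ref{thm:osgood}). We also show that dry friction with a power-like viscosity admits non-uniqueness (Theorem \ref{thm:dry}), and we prove an error estimate for the implicit \textsc{Euler} scheme in the \textsc{Lipschitz} case (Theorem \ref{thm:euler}). The positive results concern functions of the \textsc{Hilbert} norm. They do not cover pointwise potentials $\int_\Omega\psi(|v(x)|)\dd x$.

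Two methods are borrowed from other fields. Measuring infinitesimal perturbations in a weighted norm that allows shifts, and then identifying all solutions by an error formula, follows the approach of \textsc{Bressan} \cite{Brs00} to conservation laws. The transfer maps in our counterexamples are the saltation matrices from the theory of discontinuous differential equations, for which we refer to \textsc{Filippov} \cite{Fil88}.

\section{Main results}
How far may $\Psi$ deviate from a quadratic function before well-posedness is lost? The answer is expressed by the index
\begin{align*}
k(a)=k_V(a):=\frac{aV'(a)}{V(a)},
\end{align*}
which equals $1/(p-1)$ for $\psi(r)=r^p/p$. Roughly speaking, at a small force $a$, one unit of variation of $f$ can increase the logarithm of the distance between two solutions by about $(k(a)-1)^2/a$. The first four lemmas establish the upper bound and its consequences, and the next two show that the bound is attained.

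\begin{lem}\label{le:apriori}
Let $V>0$ on $(0,\infty)$, and let $u$ be a solution for data of size at most $A$. Then its force satisfies $\xi(t)=\xi^\circ(f(t),u(t))$ for a.e.\ $t$, and $|\xi^\circ(f(t),u(t))|\le A$ for every $t\in[0,T]$.
\end{lem}
\begin{proof}
At almost every $t$, the equation holds, $u$ is differentiable, and $\eta:=f-\xi$ is approximately continuous. For $\tilde\eta\in\partial E(u(t))$, monotonicity gives
\begin{align*}
\langle\eta(t+h)-\tilde\eta,u(t+h)-u(t)\rangle\ge0\qquad\text{for a.e. }h.
\end{align*}
Dividing by $h$ and letting $h\to0$ along suitable positive and negative sequences, we find $\langle\eta(t)-\tilde\eta,u'(t)\rangle=0$. If $\xi(t)\ne0$, then $u'(t)$ is a positive multiple of $\xi(t)$. Hence $f(t)-\partial E(u(t))\subset\xi(t)+\xi(t)^\perp$, and $\xi(t)$ has least norm. For $\xi(t)=0$, this is trivial.

Set $a(t):=|\xi^\circ(f(t),u(t))|$ and $b(t):=a(t)-\Var(f;(0,t])$. The function $b$ is lower semicontinuous from the left. Suppose that $b(t_1)>B>a(0)$, and let $t_0:=\sup\{t\le t_1:b(t)\le B\}$. Then $b(t_0)\le B$, $t_0<t_1$, and $a>B$ on $(t_0,t_1]$. On this interval, $|u'|/|\xi|$ is integrable and almost everywhere positive, so $s(t):=\int_{t_0}^t|u'|/|\xi|$ has an absolutely continuous inverse. The curve $u\circ s^{-1}$ solves \eqref{eq:lin} with forcing $f\circ s^{-1}$ and initial value $u(t_0)$. Now \eqref{eq:linbound} gives $b(t_1)\le b(t_0)$, a contradiction. Thus $b\le a(0)$ on $[0,T]$.
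\end{proof}

We call a velocity law $W$ \textit{regular with constants} $K,\Lambda>0$ if it is smooth, if $W(a)/a$ is a positive constant near $0$ and a positive constant near $\infty$, and if
\begin{align}\label{eq:regular}
(k_W(a)-1)^2\le\min\{Ka,\Lambda\},\qquad\int_a^\infty\frac{W(a)^2}{W(s)^2}\frac{\mathrm{d}s}{s}\le\Lambda\qquad\text{for all }a>0.
\end{align}
Then $\bW$ is smooth and \textsc{Lipschitz} continuous. Moreover, $\rho(a):=a/W(a)$ is \textsc{Lipschitz} continuous and lies between two positive constants. For a constant forcing, let $x$ solve \eqref{eq:lin} on $[0,\infty)$, and define $u$ by the change of time
\begin{align}\label{eq:clock}
u\Big(\int_0^s\rho(|x'(r)|)\dd r\Big):=x(s).
\end{align}
This curve solves \eqref{eq:P} for the law $W$. For a right-continuous step function $g$, concatenation yields maps $P(t,s)$ of $\dom(\partial E)$ into itself with $P(t,r)P(r,s)=P(t,s)$ for $s\le r\le t$. Each trajectory $u=P(\cdot,s)y$ solves \eqref{eq:P} with law $W$ and forcing $g$, and it has the right derivative $\bW(\xi^\circ(g(t),u(t)))$ at every $t$. The next lemma is the central estimate.

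\begin{lem}\label{le:lip}
Let $W$ be regular with constants $K,\Lambda$. There is a constant $C$, depending only on $\Lambda$, such that
\begin{align}\label{eq:lipP}
|P(t,s)y_1-P(t,s)y_2|\le C\exp\big(CK\Var(g;(s,t))\big)\,|y_1-y_2|
\end{align}
for all $H$ and $E$, all step functions $g$, all $s\le t$, and all $y_1,y_2\in\dom(\partial E)$.
\end{lem}
\begin{proof}
We write $k=k_W$.

\textit{Step 1: A weighted norm.} Define
\begin{align*}
Y(a):=\int_a^\infty\frac{\min\{Ks,\Lambda\}}{2sW(s)^2}\dd s,\qquad\chi(a):=W(a)^2Y(a).
\end{align*}
By \eqref{eq:regular}, we have $\chi\le\Lambda^2/2$ and $|(\log(W(a)/a))'|\le\sqrt{K/a}$. The latter implies $W(a)/W(s)\le\mathrm e^2a/s$ for $a\le s\le1/K$. Splitting the integral at $1/K$, we obtain
\begin{align*}
\chi(a)\le\tfrac12\mathrm e^4Ka+\mathrm e^4(Ka)^2\chi(1/K)\qquad\text{for }a\le1/K.
\end{align*}
Hence $\chi(a)\le CKa$ for all $a>0$. Since $a\chi'=2k\chi-\frac12\min\{Ka,\Lambda\}$, also $|\chi'|\le CK$. For $\xi=ae$ with $a>0$ and $|e|=1$, we set
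\begin{align*}
\Phi(\xi,w):=\min_{\vartheta\in\R}\Big\{|w-\vartheta\bW(\xi)|^2+\frac{\vartheta^2}{Y(a)}\Big\}=|w|^2-\frac{\chi(a)}{1+\chi(a)}\langle w,e\rangle^2.
\end{align*}
The parameter $\vartheta$ plays the role of a shift in time. We extend $\Phi$ continuously by $\Phi(0,w):=|w|^2$. For $\xi\neq0$, there holds $|\nabla_\xi\Phi|\le(|\chi'|+2\chi/a)|w|^2$. Therefore
\begin{align}\label{eq:Phi}
C^{-1}|w|^2\le\Phi(\xi,w)\le|w|^2,\qquad\Phi(\tilde\xi,w)\le\exp\big(CK|\tilde\xi-\xi|\big)\,\Phi(\xi,w).
\end{align}

\textit{Step 2: Smooth energies in finite dimensions.} Let $\dim H<\infty$, and let $E$ be smooth with bounded \textsc{Hessian}. Then $P$ is the flow of $u'=\bW(\xi)$, where $\xi=g-\nabla E(u)$. Let $w$ solve the linearized equation, and put $a:=|\xi|$ and $B:=D^2E(u)/\rho(a)\ge0$. We claim that $\Phi(\xi,w)$ is nonincreasing on each interval on which $g$ is constant.

On such an interval, $\xi'=-B\xi$, so $\xi$ vanishes identically or nowhere. In the first case, $w'=-Bw$ and the claim is clear. In the second case, write $\xi=ae$. Then $a'=-a\langle Be,e\rangle$, and both $w$ and $v:=u'=W(a)e$ solve
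\begin{align*}
y'=-By-(k(a)-1)\langle By,e\rangle e.
\end{align*}
Fix a time $t_0$ in the interval, and let $\vartheta(t_0)$ be the minimizer in the definition of $\Phi$. For later times, let $\vartheta$ solve the linear equation
\begin{align*}
\vartheta'=-\frac{k-1}{W}\langle Bz,e\rangle,\qquad z:=w-\vartheta v.
\end{align*}
Then $z'=-Bz$. With $\beta:=\vartheta(k-1)/(2YW)$, the inequality $aY'\le-(k-1)^2/(2W^2)$ and the symmetry of $B$ give
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\Big(|z|^2+\frac{\vartheta^2}{Y(a)}\Big)&=-2\langle Bz,z\rangle-4\beta\langle Bz,e\rangle+\frac{\vartheta^2aY'}{Y^2}\langle Be,e\rangle\\
&\le-2\langle B(z+\beta e),z+\beta e\rangle\le0.
\end{align*}
This proves the claim. At a jump of $g$, the vector $w$ is continuous and $\xi$ has the same jump as $g$. By \eqref{eq:Phi}, the derivative of $P(t,s)$ is thus bounded by the factor in \eqref{eq:lipP}. Integration along the segment $[y_1,y_2]$ yields \eqref{eq:lipP}.

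\textit{Step 3: Energies with a Lipschitz gradient.} Let $H$ be arbitrary and $\nabla E$ be \textsc{Lipschitz} continuous. The two trajectories, the values of $\nabla E$ along them, and the values of $g$ span a separable closed subspace. We exhaust it by increasing finite-dimensional subspaces $H_n$ that contain $y_1$, $y_2$, and the values of $g$. Let $\Pi_n$ be the orthogonal projection onto $H_n$, and let $E_n$ be a mollification of $E|_{H_n}$ with $|\nabla E_n-\Pi_n\nabla E|\le1/n$ on $H_n$. If $u$ is one of the two trajectories and $u_n$ is the corresponding trajectory for $E_n$, then
\begin{align*}
|u_n'-u'|\le\Lip(\bW)\Big(\frac1n+\Lip(\nabla E)|u_n-u|+|(I-\Pi_n)\nabla E(u)|\Big).
\end{align*}
By \textsc{Gronwall}'s lemma, $u_n\to u$ uniformly, so \eqref{eq:lipP} follows from Step 2.

\textit{Step 4: General energies.} Step 3 applies to the maps $P_\varepsilon$ associated with $E_\varepsilon$. Let first $g$ be constant, and let $x_\varepsilon$ and $x$ solve \eqref{eq:lin} for $E_\varepsilon$ and $E$ with initial value $y\in\dom(\partial E)$. For every $S>0$,
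\begin{align*}
\limsup_{\varepsilon\to0}\int_0^S|x_\varepsilon'|^2&=\limsup_{\varepsilon\to0}\big(\langle g,x_\varepsilon(S)-y\rangle+E_\varepsilon(y)-E_\varepsilon(x_\varepsilon(S))\big)\\
&\le\langle g,x(S)-y\rangle+E(y)-E(x(S))=\int_0^S|x'|^2.
\end{align*}
Hence $x_\varepsilon'\to x'$ strongly in $L^2(0,S;H)$. The changes of time \eqref{eq:clock} and their inverses therefore converge locally uniformly, and $P_\varepsilon(t,s)y\to P(t,s)y$. As the maps $P_\varepsilon(t,s)$ are uniformly \textsc{Lipschitz} continuous, this convergence carries over to finite compositions, that is, to step functions $g$.
\end{proof}

We now compare arbitrary solutions with the trajectories of $P$. For this, we assume that
\begin{align}\label{eq:H}
\begin{cases}
V\text{ is positive and locally \textsc{Lipschitz} continuous on }(0,\infty),\\
k_0\le k\le k_1\text{ a.e.\ on }(0,a_0]\text{ for some }a_0>0\text{ and }0<k_0\le1\le k_1<\infty.
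\end{cases}
\end{align}
Given $A\ge a_0$, we set for $0<\delta<a_0$
\begin{align*}
K_\delta:=1+\esssup_{\delta\le a\le A}\frac{(k(a)-1)^2}{a},\qquad\kappa_\delta:=\max_{\delta\le a\le A}\frac{V(a)}a.
\end{align*}

\begin{lem}\label{le:compare}
Assume \eqref{eq:H} and let $A\ge a_0$. There is $C\geq1$, depending only on $V$ and $A$, with the following property. For $i=1,2$, let $u_i$ be a solution with energy $E$, forcing $f_i$, data of size at most $A$, and a velocity law $V_i$ that is positive on $(0,\infty)$. Then, for all $f$ of bounded variation, $0<\delta<a_0$, and $0\le s\le t\le T$,
\begin{align}\label{eq:compare}
|u_1(t)-u_2(t)|\le C\exp\big(CK_\delta\Var(f;(s,t))\big)\big(|u_1(s)-u_2(s)|+2TV(\delta)+\mathcal E_\delta\big),
\end{align}
where $\mathcal E_\delta:=\sum_{i=1}^2\big(T\max_{[0,A]}|V_i-V|+\kappa_\delta\int_s^t|f_i-f|\dd r\big)$.
\end{lem}
\begin{proof}
Let $V_\delta$ be the continuous function that equals $V$ on $[\delta,A]$ and is proportional to $a$ on $[0,\delta]$ and on $[A,\infty)$. Then $|V-V_\delta|\le V(\delta)$ on $[0,A]$. The index of $V_\delta$ is nonnegative, bounded independently of $\delta$, and at least $k_0$ outside $[a_0,A]$. In particular, $V_\delta(b)/V_\delta(a)\ge(a_0/A)^{k_0}(b/a)^{k_0}$ for $b\ge a$. Thus $V_\delta$ satisfies \eqref{eq:regular} almost everywhere with $K=K_\delta$ and some $\Lambda$ independent of $\delta$.

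We mollify $x\mapsto\log V_\delta(\mathrm e^x)$ with a narrow even kernel and write the result as $\log W(\mathrm e^x)$. This averages the index, and $W/V_\delta\to1$ uniformly as the kernel shrinks. By \textsc{Jensen}'s inequality, $W$ is regular with constants $2K_\delta,2\Lambda$. Moreover, $\Lip(\bW)\le C\kappa_\delta$.

Let $g$ be a step function, let $P$ belong to $W$ and $g$, and let $L$ be the factor in \eqref{eq:lipP}. The curve $y(r):=P(t,r)u_i(r)$, $r\in[s,t]$, satisfies
\begin{align*}
|y(r+h)-y(r)|\le L\,|u_i(r+h)-P(r+h,r)u_i(r)|\qquad\text{for }h>0.
\end{align*}
By Lemma \ref{le:apriori}, $y$ is well defined and \textsc{Lipschitz} continuous, and almost everywhere
\begin{align*}
|y'|\le L\,\big|\bV_i(\xi^\circ(f_i,u_i))-\bW(\xi^\circ(g,u_i))\big|\le L\Big(\max_{[0,A]}|V_i-W|+\Lip(\bW)|f_i-g|\Big).
\end{align*}
Integration over $(s,t)$ bounds $|u_i(t)-P(t,s)u_i(s)|$. We add these bounds for $i=1,2$ to \eqref{eq:lipP}. Finally, we let $g\to f$ uniformly on $[s,t)$ with $\Var(g;(s,t))\le\Var(f;(s,t))$, and then $W\to V_\delta$.
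\end{proof}

An iteration in the spirit of \textsc{Osgood}'s uniqueness theorem now gives uniqueness and existence at the same time.

\begin{lem}\label{le:exist}
Assume \eqref{eq:H} and that $\int_0^{a_0}\frac{\mathrm d\delta}{\delta K_\delta}=\infty$ for every $A\ge a_0$. Then \eqref{eq:P} has exactly one solution for all data. Among data of bounded size, the solution depends continuously, in $C([0,T];H)$, on $u_0\in H$ and $f\in L^1(0,T;H)$.
\end{lem}
\begin{proof}
Fix data of size at most $A$, where $A\geq a_0$, and put $M:=C\mathrm e^C(2T+2)$ with $C$ from \eqref{eq:compare}. For large $j$, define $\delta_j$ by $V(\delta_j)=M^{-j}$. Since $\log(\delta_j/\delta_{j+1})\le k_0^{-1}\log M$ and $K_\delta$ is nonincreasing, we have $\sum_j1/K_{\delta_j}=\infty$. Given a large $j_0$, choose $J$ with $\sum_{j=j_0}^J1/K_{\delta_j}>\Var f$. Set $t_{J+1}:=0$ and
\begin{align*}
t_j:=\max\{t\in[t_{j+1},T]:\Var(f;(t_{j+1},t))\le1/K_{\delta_j}\},\qquad j=J,\dots,j_0.
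\end{align*}
If $t_j<T$, then $\Var(f;(t_{j+1},t_j])\ge1/K_{\delta_j}$. Hence $t_{j_0}=T$.

Let $u_1,u_2$ be as in Lemma \ref{le:compare}. Assume that $|u_1(0)-u_2(0)|\le M^{-J}$ and that $\mathcal E_{\delta_J}\le M^{-J}$ on $(0,T)$. If $|u_1-u_2|\le M^{-j}$ at $t_{j+1}$, then \eqref{eq:compare} with $\delta=\delta_j$ gives $|u_1-u_2|\le M^{1-j}$ on $[t_{j+1},t_j]$. By induction, $|u_1-u_2|\le M^{1-j_0}$ on $[0,T]$. As $j_0$ is arbitrary, this proves uniqueness and continuous dependence.

For existence, take regular laws $V_n\to V$ uniformly on $[0,A]$, as constructed in the previous proof. Take also step functions $f_n\to f$ uniformly, with $f_n(0)=f(0)$ and $\Var f_n\le\Var f$. The corresponding trajectories $u_n$ starting at $u_0$ have forces $|\xi_n|\le A$. By the estimate just proved, they converge uniformly to a \textsc{Lipschitz} curve $u$. Along a subsequence, $\xi_n\rightharpoonup\xi$ and $u_n'\rightharpoonup u'$ in $L^2(0,T;H)$. Maximal monotonicity gives $f-\xi\in\partial E(u)$ almost everywhere. By the chain rule and lower semicontinuity,
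\begin{align*}
\limsup_{n\to\infty}\int_0^T\langle\xi_n,u_n'\rangle\dd t\le\int_0^T\langle f,u'\rangle\dd t+E(u_0)-E(u(T))=\int_0^T\langle\xi,u'\rangle\dd t.
\end{align*}
Since $u_n'-\bV(\xi_n)\to0$ uniformly and $\bV$ is monotone, we get $\int_0^T\langle u'-\bV(\zeta),\xi-\zeta\rangle\dd t\ge0$ for all $\zeta\in L^\infty(0,T;H)$. Taking $\zeta=\xi-h\zeta_0$ with arbitrary bounded $\zeta_0$ and letting $h\searrow0$ shows $u'=\bV(\xi)$.
\end{proof}

We turn to the lower bounds. We work in $H=\R^2=\mathbb C$. Composing the energy with an orthogonal projection transfers each example to any \textsc{Hilbert} space of dimension at least two.

A \textit{kink} is a triple $(\xi,n,c)$ with $|n|=1$, $c>0$, and $\langle n,\bV(\xi)\rangle>0$. It describes a solution that crosses a line with normal $n$, on which the force jumps from $\xi$ to $\zeta:=\xi-cn$. A second solution, displaced by $w$, crosses with the delay $\theta(w)$ and is afterwards displaced by $Gw$, where
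\begin{align*}
\theta(w):=-\frac{\langle n,w\rangle}{\langle n,\bV(\xi)\rangle},\qquad Gw:=w+\theta(w)\big(\bV(\xi)-\bV(\zeta)\big).
\end{align*}
We call $G$ the \textit{transfer map}. A family of kinks is \textit{compatible} if $\langle n_m,\xi_l\rangle\ge0$ and $\langle n_m,\zeta_l\rangle\ge0$ for all $m,l$. We fix a smooth nondecreasing function $\varphi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$.

\begin{lem}\label{le:realize}
Let $(\xi_m,n_m,c_m)$, $m_0\le m\le0$, be compatible kinks, and put $\xi_1:=\zeta_0$. Let $w_{m+1}=G_mw_m$, $\theta_m:=\theta(w_m)$, and $\ell_m>|\theta_m|$. The value $m_0=-\infty$ is allowed if $\sum_m(c_m+\ell_m)<\infty$ and $\xi_m,w_m\to0$ as $m\to-\infty$. In that case, we set $\xi_{m_0}=w_{m_0}=0$.

Then, for $T=3\sum_m\ell_m$, there are a convex \textsc{Lipschitz} function $E$, a continuous $f$, and two solutions $u,\tilde u$ of the differential inclusion in \eqref{eq:P}, both with initial force $\xi_{m_0}$, such that
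\begin{align*}
\tilde u(0)-u(0)=w_{m_0},\qquad\tilde u(T)-u(T)=w_1.
\end{align*}
The forcing changes by $\xi_{m+1}-\zeta_m$, with the rescaled profile $\varphi$, on an interval of length $\ell_m$ for each $m$, and it is constant in between. If $m_0$ is finite, $E$ is piecewise affine and $f$ is smooth.
\end{lem}
\begin{proof}
Divide the time interval into consecutive pieces $[t_m-\ell_m,t_m+2\ell_m]$. On the $m$-th piece, define
\begin{align*}
\xi(t):=\begin{cases}\xi_m,&t<t_m,\\ \zeta_m,&t_m\le t\le t_m+\ell_m,\\ \zeta_m+\varphi\big(\frac{t-t_m-\ell_m}{\ell_m}\big)(\xi_{m+1}-\zeta_m),&t>t_m+\ell_m.\end{cases}
\end{align*}
Define $\tilde\xi$ in the same way, but with the jump at $t_m+\theta_m$ instead of $t_m$. Put
\begin{align*}
u(t):=\int_0^t\bV(\xi),\qquad\tilde u(t):=w_{m_0}+\int_0^t\bV(\tilde\xi),\qquad E(x):=\sum_mc_m\langle n_m,x-u(t_m)\rangle^+.
\end{align*}
The recursion for $w_m$ shows that $\tilde u-u=w_m$ at $t_m-\ell_m$ and that $\tilde u(T)-u(T)=w_1$. Hence the vector $\tilde u(t_m+\theta_m)-u(t_m)=w_m+\theta_m\bV(\xi_m)$ is orthogonal to $n_m$. By compatibility, $\langle n_m,u\rangle$ and $\langle n_m,\tilde u\rangle$ are nondecreasing on $[0,T]$. Consequently,
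\begin{align*}
\eta(t):=\sum_{t_m\le t}c_mn_m\in\partial E(u(t)),\qquad\tilde\eta(t):=\sum_{t_m+\theta_m\le t}c_mn_m\in\partial E(\tilde u(t)).
\end{align*}
The jumps of $\eta$ and $\tilde\eta$ cancel those of $\xi$ and $\tilde\xi$. Thus $f:=\xi+\eta=\tilde\xi+\tilde\eta$ has the stated form.
\end{proof}

A \textit{cycle} consists of $N$ copies of a kink $(\xi,n,c)$ followed by $N$ copies of its complex conjugate $(\bar\xi,\bar n,c)$. When a cycle is repeated in Lemma \ref{le:realize}, each repetition contributes at most its \textit{cost} $2Nc+2|\xi-\bar\xi|$ to $\Var f$. With $d:=\bV(\xi)-\bV(\zeta)$, we set
\begin{align*}
\alpha:=\frac{\langle n,d\rangle}{\langle n,\bV(\xi)\rangle},\qquad\sigma:=1-(1-\alpha)^N,\qquad\gamma:=\frac{\langle\bar n,d\rangle}{\langle n,d\rangle}.
\end{align*}
Since $\bV$ commutes with rotations, a cycle may be rotated as a whole.

\begin{lem}\label{le:cycle}
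The following assertions hold.
\begin{itemize}
\item[$i)$] If $0<\alpha<1$ and $\gamma>1$, then the product of the transfer maps of the cycle has an eigenvalue $\lambda\ge1+\sigma(\gamma-1)$, with an eigenvector $w$ such that $\langle n,w\rangle\langle\bar n,w\rangle\le0$.
\item[$ii)$] Let $V>0$ on $(0,\infty)$, $a>0$, and $N\ge10$. Put
\begin{align*}
\omega:=\sqrt{\tfrac12\big(1+(1-\tfrac1N)^2\big)},\qquad R:=\frac{V(\omega a)}{\omega V(a)},
\end{align*}
and assume $R\ne1$. There is a cycle of cost at most $6a$ with $|\zeta|\le|\xi|=a$, $Nc\le a$, $\langle n,\bV(\xi)\rangle=V(a)/\sqrt2$, and $\alpha=1-R(1-\frac1N)\in(0,1)$, whose eigenvalue satisfies
\begin{align}\label{eq:gain}
\lambda\ge1+\frac\sigma6\Big(\frac{1-R}{\alpha}\Big)^2\ge1+\frac{(1-R)^2}{6}.
\end{align}
After a rotation, the eigenvector is $\ii$, the normals have arguments in $[-0.2,0.2]$, and the forces have arguments in $[-1.1,1.1]$. Any family of these rotated cycles is therefore compatible.
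\end{itemize}
\end{lem}
\begin{proof}
Ad $i)$. We have $G^Nw=w-\sigma\langle n,w\rangle d/\langle n,d\rangle$. If $\Gamma$ denotes conjugation, the product of the transfer maps is $(\Gamma G^N)^2$. The map $\Gamma G^N$ has trace $-\sigma\gamma$ and determinant $-(1-\sigma)$. Since $\gamma>1$, it has an eigenvalue $-\sqrt\lambda<-1$, and
\begin{align*}
\lambda=\sigma\gamma\sqrt\lambda+1-\sigma\ge1+\sigma(\gamma-1).
\end{align*}
Testing $G^Nw=-\sqrt\lambda\,\bar w$ with $n$ gives $(1-\sigma)\langle n,w\rangle=-\sqrt\lambda\langle\bar n,w\rangle$.

Ad $ii)$. For an angle $\phi$ to be chosen, let
\begin{align*}
n=\mathrm e^{\ii\phi},\qquad\xi=\frac a{\sqrt2}\,n(1-\ii),\qquad c=\frac{a}{\sqrt2N}.
\end{align*}
Then $|\zeta|=\omega a$, the cost is at most $6a$, and $d=\frac{V(a)}{\sqrt2}\,n\,(\alpha-\ii(1-R))$ with the stated $\alpha$. From $0<R\le1/\omega$ and $1-\frac1N<\omega$, we get $0<\alpha<1$.

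The number $h:=(1-R)/\alpha\neq0$ does not depend on $\phi$. It satisfies $h\le1$ because $\alpha\ge1-R$. It satisfies $h\ge-1$ because $|\bV(\zeta)|\le|\bV(\xi)|$ implies $\langle\xi,d\rangle\ge0$. Choosing $\phi:=h/10$, we find
\begin{align*}
\gamma=\cos\frac h5+h\sin\frac h5\ge1+\frac{h^2}6.
\end{align*}
Now $i)$ and $\sigma\ge\alpha\ge\alpha^2$ give \eqref{eq:gain}. Before the rotation, the arguments of the normals are at most $0.1$ in modulus, and those of the forces are at most $0.1+\arctan\frac{10}9<1$. By $i)$, the eigenvector makes an angle of at most $|\phi|\le0.1$ with the imaginary axis. This yields the last assertion.
\end{proof}

We can now prove the main theorem. It assumes no regularity of $\psi$ beyond the standing hypotheses.

\begin{thm}\label{thm:main}
For every velocity law $V$, the following assertions are equivalent.
\begin{itemize}
\item[$i)$] $V$ is locally \textsc{Lipschitz} continuous on $[0,\infty)$, and there are $\kappa_0>0$ and $C\ge0$ such that $|V'(a)-\kappa_0|\le C\sqrt a$ for a.e.\ $a\in(0,1)$.
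\item[$ii)$] Problem \eqref{eq:P} has exactly one solution for all data. Moreover, for every $A>0$ there is $L$, depending only on $V$ and $A$, such that any two solutions with the same energy and with data of size at most $A$ satisfy
\begin{align}\label{eq:stability}
|u_1(t)-u_2(t)|\le L\Big(|u_1(0)-u_2(0)|+\int_0^t|f_1-f_2|\dd r\Big),\qquad t\in[0,T].
\end{align}
\item[$iii)$] For every $A>0$ there is $L$ such that \eqref{eq:stability} holds for all solutions with data of size at most $A$ in the special case where $H=\R^2$, $E$ is piecewise affine, and $f_1=f_2$ is smooth.
\end{itemize}
\end{thm}
\begin{proof}
Assume $i)$. Then $V(a)/a=\kappa_0+O(\sqrt a)$ and $k(a)=1+O(\sqrt a)$. Hence \eqref{eq:H} holds, and $K_\delta$ and $\kappa_\delta$ stay bounded as $\delta\to0$. Lemma \ref{le:exist} gives existence and uniqueness. Taking $V_1=V_2=V$ and $f=f_1$ in \eqref{eq:compare} and letting $\delta\to0$ gives \eqref{eq:stability}. Thus $ii)$ holds, and $ii)$ contains $iii)$.

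Now assume $iii)$, and write $L(A)\geq1$ for the constant. We apply Lemma \ref{le:realize} to $r$ repetitions of a compatible cycle, starting from a small eigenvector. This shows that
\begin{align}\label{eq:test}
\lambda^r\le L(A)\qquad\text{whenever }|\xi|+r\cdot\text{cost}\le A.
\end{align}

\textit{Step 1: Forces away from zero.} We claim that for $0<\delta<B$ there is $C$ such that
\begin{align}\label{eq:loglip}
q:=1-\frac{V(b)}{V(a)}\le C(a-b)\qquad\text{whenever }\delta\le b<a\le B\text{ and }V(b)>0.
\end{align}
Otherwise, there is a sequence of such pairs with $q/(a-b)\to\infty$, and hence $a-b\to0$. Fix $s\in(0,\frac12)$, and put $n=\mathrm e^{\ii(\pi/2-2s)}$ and $\xi=a\mathrm e^{-\ii s}$. Then
\begin{align*}
\langle n,\xi\rangle=a\sin s,\qquad\langle\bar n,\xi\rangle=a\sin3s.
\end{align*}
Far enough along the sequence, there is $c>0$ with $|\xi-cn|=b$ and $c=O(a-b)=o(q)$. As $c\to0$, the resulting cycles are eventually compatible and have $\alpha<1$. Moreover, $d=V(a)\,q\,(\mathrm e^{-\ii s}+o(1))$, so that
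\begin{align*}
\alpha=q(1+o(1)),\qquad\gamma\to\frac{\sin3s}{\sin s}>2.
\end{align*}
With $N:=\lceil1/\alpha\rceil$, we have $\sigma\ge\frac12$ and $Nc\to0$. By Lemma \ref{le:cycle} $i)$, we obtain a cycle with $\lambda\ge\frac32$ and cost at most $5Bs$. Then \eqref{eq:test} gives $(3/2)^{\lfloor1/s\rfloor}\le L(6B)$, which is false for small $s$. This proves \eqref{eq:loglip}.

If $V$ had a largest zero $a_*>0$, letting $b\searrow a_*$ in \eqref{eq:loglip} would give $1\le C(a-a_*)$ for all $a$ slightly larger than $a_*$. Hence $V$ is positive on $(0,\infty)$. By \eqref{eq:loglip}, it is locally \textsc{Lipschitz} continuous there.

\textit{Step 2: Small forces.} Let $a\le1$ be a point of differentiability of $V$ with $k=k(a)\ne1$. In Lemma \ref{le:cycle} $ii)$, we have, as $N\to\infty$,
\begin{align*}
N(1-R)\to\frac{k-1}2,\qquad N\alpha\to\frac{k+1}2,\qquad\sigma\to1-\mathrm e^{-(k+1)/2}\ge\frac13.
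\end{align*}
Therefore \eqref{eq:gain} and \eqref{eq:test} give
\begin{align*}
\Big(1+\frac1{18}\Big(\frac{k-1}{k+1}\Big)^2\Big)^{\lfloor1/a\rfloor}\le L(7).
\end{align*}
It follows that $|k(a)-1|\le C\sqrt a$ for a.e.\ small $a$. Integrating $(\log(V(a)/a))'=(k(a)-1)/a$ shows that $V(a)/a=\kappa_0+O(\sqrt a)$ for some $\kappa_0>0$. Since $V'=kV/a$, assertion $i)$ follows.
\end{proof}

For a finite-valued $\psi$, condition $i)$ says that $\psi'(0)=0$, that $\psi$ is strongly convex on bounded intervals, and that near $0$ the derivative $\psi'$ is \textsc{Lipschitz} continuous with $\psi''(r)=\nu+O(\sqrt r)$ for some $\nu>0$. Kinks of $\psi$ away from the origin are harmless. The condition also admits speed limits such as $V(a)=\min\{a,1\}$.

Uniqueness survives slightly beyond the range of \textsc{Lipschitz} dependence. The next theorem locates the point where it ends. In the integral below, only the behavior at $0$ matters, and $1/0:=\infty$.

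\begin{thm}\label{thm:osgood}
Let $V$ satisfy \eqref{eq:H}. Assume further that, on $(0,a_0]$, $V$ is continuously differentiable and $Q(a):=(k(a)-1)^2/a$ is monotone.
\begin{itemize}
\item[$i)$] If
\begin{align}\label{eq:osgood}
\int_{0+}\frac{\mathrm da}{(k(a)-1)^2}=\infty,
\end{align}
then \eqref{eq:P} has exactly one solution for all data, and it depends continuously on the data in the sense of Lemma \ref{le:exist}.
\item[$ii)$] If \eqref{eq:osgood} fails, there are a convex \textsc{Lipschitz} function $E$ on $\R^2$ and a \textsc{Lipschitz} continuous $f$ for which \eqref{eq:P} has two different solutions with $u_0=0$. If, in addition, $\liminf_{a\to0}|k(a)-1|>0$, then one can take $f\in C^\infty([0,T];\R^2)$.
\end{itemize}
\end{thm}
\begin{proof}
If $Q$ is bounded near $0$, then \eqref{eq:osgood} holds and $K_\delta$ is bounded. Otherwise, $Q$ is nonincreasing with $Q(0+)=\infty$, and $K_\delta\le2Q(\delta)$ for small $\delta$. In both cases, $i)$ follows from Lemma \ref{le:exist}.

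Ad $ii)$. We are in the second case, so $k-1$ has a fixed sign near $0$. We use Lemma \ref{le:cycle} $ii)$ with $N=10$. For small $a$,
\begin{align*}
|\log R|=\int_{\omega a}^a\frac{|k(s)-1|}{s}\dd s\ge2(1-\sqrt\omega)\sqrt{aQ(a)}.
\end{align*}
Both $|\log R|$ and $aQ(a)$ are bounded. Hence \eqref{eq:gain} yields $\lambda\ge\exp(c_0aQ(a))$ for some $c_0>0$.

Let $a_j:=2^{-j}$ for $j\ge j_0$, with $j_0$ large. Choose $M$ with $\mathrm e^{c_0M}\ge2^{k_1+1}$, and put $r_j:=\lceil M/(a_jQ(a_j))\rceil$. As \eqref{eq:osgood} fails and $Q$ is monotone,
\begin{align}\label{eq:summable}
\sum_jr_ja_j\le\sum_ja_j+M\sum_j\frac1{Q(a_j)}<\infty.
\end{align}
Stage $j$ consists of $r_j$ copies of the rotated cycle with $a=a_j$. We order the stages in time as $\dots,j_0+2,j_0+1,j_0$. This is a compatible family of kinks, and each stage multiplies the vector $\ii$ by a factor of at least $2^{k_1+1}$.

Prescribe the final displacement $w_1=\beta\ii$ with $\beta>0$, and determine the earlier $w_m$ backwards. At the beginning of each cycle of stage $j$, we have $|w_m|\le C\beta a_j^{k_1+1}$. A cycle has $20$ transfer maps, each of norm at most $4$, so the same bound holds throughout the stage with a larger $C$. Since $V(a_j)\ge V(a_0)(a_j/a_0)^{k_1}$, the delays in stage $j$ satisfy
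\begin{align*}
|\theta_m|\le\frac{\sqrt2\,|w_m|}{V(a_j)}\le C\beta a_j<a_j
\end{align*}
if $\beta$ is small. We take $\ell_m:=a_j$ in stage $j$. By \eqref{eq:summable}, Lemma \ref{le:realize} applies and provides two solutions that start at $0$ and differ at $T$. Since $|\xi_{m+1}-\zeta_m|\le3\ell_m$, the forcing is \textsc{Lipschitz} continuous.

If $|k-1|$ is bounded away from zero near $0$, then $r_j$ is bounded, and we may take $\ell_m:=j^{-2}$ instead. In stage $j$, the $l$-th derivative of $f$ is then $O(2^{-j}j^{2l})$. Hence $f$ is smooth up to $t=0$.
\end{proof}

Dry friction corresponds to a velocity law that vanishes on an interval $[0,\mu]$. By Theorem \ref{thm:main}, it is incompatible with \eqref{eq:stability}. It can also destroy uniqueness, even for the strongly convex potential $\psi(r)=r+\frac12r^2$.

\begin{thm}\label{thm:dry}
Let $V=0$ on $[0,\mu]$ and $V(\mu+h)\ge c\,h^\beta$ for small $h>0$, where $\mu,c,\beta>0$. Then there are a convex \textsc{Lipschitz} function $E$ on $\R^2$ and $f\in C^\infty([0,T];\R^2)$ for which \eqref{eq:P} has two different solutions with $u_0=0$.
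\end{thm}
\begin{proof}
After rescaling $E$ and $f$, we may assume $\mu=1$. Fix $0<\epsilon<\min\{\frac18,32^{-\beta}\}$. All stages below have index $m\ge J$, where $J\ge4$ is sufficiently large.

\textit{Step 1: Two parallel zigzags.} Define
\begin{align*}
P_j:=\big(2^{-j},(-4)^{-j}\big),\quad s_j:=\tfrac52(-2)^{-j},\quad n_j:=\Big(1,-\frac{1-\epsilon}{s_j}\Big),\quad w_j:=\Big(\frac{-\epsilon}{\frac32-\epsilon}\Big)^j(1-\epsilon,s_j).
\end{align*}
Let $\tilde P_j:=P_j+w_j$, and let $e_j$ be the unit vector in the direction $(1,s_j)$. A direct calculation gives
\begin{align*}
P_j-P_{j+1}=2^{-j-1}(1,s_j),\quad w_j-w_{j+1}\in\R e_j,\quad\langle n_j,w_j\rangle=0,\quad|n_j|\le2^j,\quad|w_j|\le2\epsilon^j.
\end{align*}
Thus $P_m-P_{m+1}$ and $\tilde P_m-\tilde P_{m+1}$ are positive multiples of $e_m$, and their lengths differ by at most $4\epsilon^m$.

\textit{Step 2: The energy.} Put
\begin{align*}
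l_j(x):=\langle n_j,x-P_j\rangle,\qquad E_m:=\sum_{j\ge m}32^{-j}l_j,\qquad\eta_m:=\nabla E_m,\qquad E:=\sup_{m\ge J}E_m.
\end{align*}
The function $E$ is convex and \textsc{Lipschitz} continuous. The number $\langle n_j,(1,s_m)\rangle$ equals $\epsilon$ for $m=j$, is positive for $m>j$, and is at least $1$ for $m=j-1$. Hence $l_j(P_m)\le-\epsilon2^{-j-1}$ for $j<m$, and $l_{m+1}(P_m)\ge2^{-m-1}$. Dropping the positive contribution of the first coordinate, we also find $l_j(P_m)\ge-2^{j-1}4^{-m}$ for $j>m$. Since $|l_j(\tilde P_m)-l_j(P_m)|\le2^{j+1}\epsilon^m$, both points $x\in\{P_m,\tilde P_m\}$ satisfy
\begin{align*}
l_j(x)\le0\ \ (j<m),\qquad l_m(x)=0,\qquad l_{m+1}(x)\ge2^{-m-2},\qquad l_j(x)\ge-2^j4^{-m}\ \ (j>m+1).
\end{align*}
Moreover,
\begin{align*}
32^{-m-1}2^{-m-2}=\frac{64^{-m}}{128}>\frac{64^{-m}}{240}=\sum_{j\ge m+2}32^{-j}2^j4^{-m}.
\end{align*}
It follows that $E=E_m=E_{m+1}$ at $P_m$ and at $\tilde P_m$. By convexity, $\eta_{m+1}$ is a subgradient of $E$ along the segments $[P_{m+1},P_m]$ and $[\tilde P_{m+1},\tilde P_m]$, and $\eta_m$ is a subgradient at $P_m$ and $\tilde P_m$. Since $\langle n_m,e_m\rangle\to\epsilon$ and $32^{-m}|n_m|^2\to0$, we have for large $m$
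\begin{align}\label{eq:stick}
|\eta_{m+1}+e_m-\eta_m|=|e_m-32^{-m}n_m|\le1-\tfrac\epsilon2\,32^{-m}.
\end{align}

\textit{Step 3: The forcing.} Stage $m$ starts with the two solutions at $P_{m+1}$ and $\tilde P_{m+1}$ and with $f=\eta_{m+1}+e_m$. It has three phases of duration $m^{-2}$ each. In the first two, we set
\begin{align*}
f(t)=\eta_{m+1}+(1+h\,b(t))e_m.
\end{align*}
Here $0\le b\le1$ is a fixed smooth bump, rescaled so that it is supported inside the phase and equals $1$ on its middle half. A solution with subgradient $\eta_{m+1}$ then advances in the direction $e_m$. The distance covered is continuous in $h$, vanishes for $h=0$, and is at least $\frac c2m^{-2}h^\beta$ for small $h$.

In the first phase, we choose $h\le C(m^22^{-m})^{1/\beta}$ so that both solutions advance by the length of the shorter segment. In the second phase, we choose $h\le C(m^2\epsilon^m)^{1/\beta}$ so that the solution on the longer segment reaches its end. By the choice of $\epsilon$, this $h$ is at most $\frac\epsilon2\,32^{-m}$. By \eqref{eq:stick}, the other solution can meanwhile rest at its endpoint with subgradient $\eta_m$. In the third phase, $f$ moves from $\eta_{m+1}+e_m$ to $\eta_m+e_{m-1}$ along a straight line with profile $\varphi$. Then $|f-\eta_m|\le1$, and both solutions rest.

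We order the stages as $\dots,J+1,J$. The total time is finite, and both solutions start at $0$. They end at $P_J\ne\tilde P_J$. The oscillation of $f$ in stage $m$ decays geometrically while the durations decay polynomially, so $f$ is smooth up to $t=0$.
\end{proof}

Together, the three theorems settle the uniqueness question for the potentials $\psi(r)=\mu r+\frac\nu2r^2+\frac1pr^p$.

\begin{cor}\label{cor:model}
Let $\mu,\nu\ge0$ and $p>1$. The problem
\begin{align*}
\mu\Sign(u')+\nu u'+|u'|^{p-2}u'+\partial E(u)\ni f,\qquad u(0)=u_0,
\end{align*}
has at most one solution for all data if and only if $\mu=0$ and either $p=2$, or $\nu>0$ and $p\ge\frac52$. In these cases, a solution exists and \eqref{eq:stability} holds. In all other cases, uniqueness fails in $\R^2$ for some convex \textsc{Lipschitz} energy and some \textsc{Lipschitz} continuous forcing. This forcing can be chosen smooth if $\mu>0$, $\nu=0$, or $p<2$.
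\end{cor}
\begin{proof}
For $\mu>0$, Theorem \ref{thm:dry} applies with $\beta=\max\{1,\frac1{p-1}\}$. For $\mu=0$ and $a=\nu r+r^{p-1}$, we have
\begin{align*}
V'(a)=\frac1{\nu+(p-1)r^{p-2}},\qquad k(a)-1=\frac{(2-p)r^{p-2}}{\nu+(p-1)r^{p-2}}.
\end{align*}
Thus $k$ lies between $1$ and $\frac1{p-1}$, and \eqref{eq:H} holds. If $p=2$, or if $\nu>0$ and $p\ge\frac52$, Theorem \ref{thm:main} applies. If $\nu>0$ and $2<p<\frac52$, then $r\frac{\mathrm d}{\mathrm dr}\log Q\to2p-5<0$ as $r\to0$. In the remaining cases, this limit is $1-p<0$, and $k\to\frac1{p-1}\neq1$. Whenever the limit is negative, $Q$ is decreasing near $0$ and dominates a negative power of $a$. Hence Theorem \ref{thm:osgood} $ii)$ applies.
\end{proof}

We close by returning to the time discretization. For $\tau=T/n$, put $g_m:=f((m-1)\tau)$ and $U_0:=u_0$. The implicit \textsc{Euler} scheme is
\begin{align*}
U_m:=\mathrm{argmin}_{v\in H}\Big\{\tau\Psi\Big(\frac{v-U_{m-1}}\tau\Big)+E(v)-\langle g_m,v\rangle\Big\},\qquad m=1,\dots,n.
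\end{align*}
The minimizer exists and is unique, since $\Psi$ is superlinear and strictly convex. For $f=0$, the step $J_\tau:U_{m-1}\mapsto U_m$ is the resolvent belonging to the \textsc{Moreau--Yosida} regularization with kernel $\Psi$.

\begin{thm}\label{thm:euler}
Let $V$ satisfy the equivalent conditions of Theorem \ref{thm:main}, and let $u$ be the solution for data of size at most $A$. Then
\begin{align*}
\max_{0\le m\le n}|U_m-u(m\tau)|\le\frac{CT}{\sqrt n},
\end{align*}
where $C$ depends only on $V$ and $A$. In particular, $u(t)=\lim_{n\to\infty}J_{t/n}^n(u_0)$ if $f=0$.
\end{thm}
\begin{proof}
Let $\rho(a):=a/V(a)$ and $\rho(0):=1/\kappa_0$. On $[0,A]$, the function $\rho$ lies between two positive constants, and $a\rho(a)$ is \textsc{Lipschitz} continuous. Hence
\begin{align}\label{eq:rho}
b\,|\rho(a)-\rho(b)|\le C(b-a)\qquad\text{for }0\le a\le b\le A.
\end{align}
As $\Psi$ is continuous at $0$, the sum rule gives $U_m-U_{m-1}=s_m\xi_m$ with $\xi_m\in g_m-\partial E(U_m)$ and $s_m:=\tau/\rho(|\xi_m|)$. Put
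\begin{align*}
b_m:=|\xi^\circ(g_m,U_{m-1})|,\qquad\tilde b_m:=|\xi^\circ(g_m,U_m)|.
\end{align*}
Monotonicity gives $\tilde b_m\le|\xi_m|\le b_m$, and we have $b_{m+1}\le\tilde b_m+|g_{m+1}-g_m|$. Therefore $b_m\le A$ and $\sum_m(b_m-\tilde b_m)\le A$. The numbers $\epsilon_m:=(b_m^2-\tilde b_m^2)^{1/2}$ thus satisfy $\sum_m\epsilon_m^2\le2A^2$.

Let $x$ solve \eqref{eq:lin} with constant forcing $g_m$ and initial value $U_{m-1}$. The point $U_m$ is one classical implicit \textsc{Euler} step of length $s_m$ for this problem. The one-step estimate of \textsc{Muratori \& Savar\'e} \cite[Section 5.1]{MS20} states that
\begin{align*}
|x(s_m)-U_m|^2\le s_m^2\big(b_m^2-\tilde b_m^2\big)=s_m^2\epsilon_m^2.
\end{align*}
Since $|x'|\le b_m$ and $b_m-|\xi_m|\le\epsilon_m$, we obtain
\begin{align*}
0\le\int_0^{s_m}(b_m-|x'|)\dd s\le s_mb_m-|x(s_m)-U_{m-1}|\le2s_m\epsilon_m.
\end{align*}
As in \eqref{eq:clock}, the solution of \eqref{eq:P} with forcing $g_m$ and initial value $U_{m-1}$ reaches $x(s_m)$ at the time $t_*=\int_0^{s_m}\rho(|x'|)\dd s$. Since $\tau=s_m\rho(|\xi_m|)$, inequality \eqref{eq:rho} gives $b_m|t_*-\tau|\le C\tau\epsilon_m$. The speed of this solution is at most $V(b_m)\le Cb_m$. Its distance from $U_m$ at time $\tau$ is therefore at most $C\tau\epsilon_m$.

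Let $g$ be the step function with the values $g_m$. By \eqref{eq:stability}, the local errors propagate with a uniform factor along the solutions with forcing $g$. Their sum is at most $C\tau\sum_m\epsilon_m\le C\tau\sqrt n$. Replacing $g$ by $f$ adds at most $L\int_0^T|f-g|\dd t\le LA\tau$, which completes the proof.
\end{proof}

\end{document}
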